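# An Elementary Convergence Proof for Robust Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence guarantee of Goes, Zhang, Arora and Lerman for robust online PCA with matrix-exponentiated-gradient (MEG) updates. We give a short, self-contained proof for the same algorithm, with the same step size and constant, in all dimensions. Its tools are the spectral theorem, the inequality $\ln s\le s-1$ and the Cauchy–Schwarz inequality. It needs no general regret theorem, no Golden–Thompson or Pinsker inequality, and no derivative of a matrix function. The data need only a bounded second moment. Changing one scalar inequality and the step size also removes the ambient dimension from the rate.

## 1 Introduction

Fitting a $d$-dimensional subspace to data in $\mathbb R^D$ is a basic task of data analysis. Principal Component Analysis (PCA) does so by minimizing squared residuals, which lets a few outliers dominate the fit. The REAPER program of Lerman et al. [9] uses unsquared residuals and relaxes the set of orthogonal projectors to its convex hull.

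When the data arrive as a stream, one would like to solve this program one sample at a time. Goes et al. [5] proposed doing so with MEG updates. Their main theoretical result [5, Lemma 3.1] bounds the suitably scaled excess loss after $T$ samples by $\sqrt{d(D-d)/T}$. Marinov et al. [10] later gave further regret bounds for streaming PCA with outliers.

However, the proof in [5] is short only because it invokes three outside results: a regret theorem for mirror descent, an online-to-batch conversion, and the strong convexity of the negative von Neumann entropy. The last of these carries the real difficulty, which is that successive iterates do not commute. The other standard analysis of MEG meets this difficulty with the Golden–Thompson inequality.

In this paper we prove the guarantee without these results. The loss $\|Qx\|_2$ is Lipschitz in the *spectral* norm of $Q$, so it is enough to show that relative entropy dominates squared spectral distance. This takes two lines of computation with matrix square roots, and it produces exactly the constant of [5]. A telescoping sum does the rest.

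## 2 Review of Relevant Work

Two lines of work are relevant here: regret analyses of MEG, and inequalities for square roots of density matrices.

### 2.1 Analyses of MEG

**Strong convexity.** The analysis of mirror descent [2, 15] applies to MEG once the negative entropy is known to be strongly convex in the trace norm. That statement is the quantum Pinsker inequality. It can be proved by combining monotonicity of relative entropy with the classical Pinsker inequality [7], by estimating the Hessian of the matrix entropy [3], or, more recently, through tracial joint spectral measures [13]. Goes et al. follow this route.

**Trace exponentials.** Tsuda et al. [16] and Warmuth and Kuzmin [17] bound the normalization of the update with the Golden–Thompson inequality and an estimate for the exponential. The constraints are then handled by the Pythagorean theorem for Bregman divergences. Hazan et al. [6] treat indefinite loss matrices in this way, under an upper bound on the step size.

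We keep the telescoping scheme common to these analyses, in essentially the form of [2]. We also use the eigenvalue-capping formula of [17], which we verify directly.

### 2.2 Square Roots of Density Matrices

Both halves of Lemma 3.2 below are known. Inequality (5) follows from a bound in Carlen and Lieb [4, (2.9)]. We obtain it by the expansion in two eigenbases that is familiar from Klein's inequality. Inequality (6) is a weak form of a bound of Holevo [8], and the factorization behind it goes back to Powers and Størmer [12]. For vector updates in games, Soleymani and Piliouras [14] also measure the movement of iterates through their square roots.

The resulting lemma is weaker by a factor of two than what the quantum Pinsker inequality would give. Our contribution is to observe that this much easier statement suffices for the full guarantee, and to reduce the remaining argument to a direct calculation. No result cited in this section is assumed below.

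## 3 Convergence of Robust Online PCA

Fix $1\le d\le D-1$ and put $k=D-d$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 The Algorithm and Its Guarantee

Let $x,x_1,x_2,\dots$ be i.i.d. random vectors in $\mathbb R^D$. The stochastic REAPER problem is

$$
\min_{Q\in\mathbb R^{D\times D}}\ f(Q)=\mathbb E_x\|Qx\|_2\quad\text{subject to}\quad \operatorname{tr}Q=1,\ \ \|Q\|_2\le 1/k. \tag{1}
$$

Denote its optimal value by $f^*$, and let $\mathcal K$ be the set of symmetric positive semidefinite feasible matrices. For $P\succcurlyeq0$ and $W\succ0$, the quantum relative entropy is

$$
\Delta(P,W)=\operatorname{tr}(P\log P-P\log W),
$$

with $0\ln0=0$. Let $\Pi(W)$ be the minimizer of $\Delta(\cdot,W)$ over $\mathcal K$. The algorithm of [5, (20)] is

$$
Q^{(1)}=I/D,\qquad Q^{(t+1)}=\Pi\Big(\exp\big(\log Q^{(t)}-\tfrac{\eta}{2}(x_tu_t^\top+u_tx_t^\top)\big)\Big), \tag{2}
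$$

where $u_t=Q^{(t)}x_t/\|Q^{(t)}x_t\|_2$, with $u_t=0$ if $x_t=0$. Lemma 3.3 shows that the iterates are well defined and positive definite. The output $\hat Q$ is drawn uniformly from $Q^{(1)},\dots,Q^{(T)}$, and $\mathbb E$ averages over this draw and the samples.

**Theorem 3.1.** *Suppose that $\mathbb E\|x\|_2^2\le1$. For every $T\ge1$ and $\eta>0$,*

$$
\mathbb E f(\hat Q)\le f^*+\frac{\ln(D/k)}{\eta T}+\frac{\eta}{4}. \tag{3}
$$

*In particular, the step size $\eta=\frac{2}{\sqrt T}\sqrt{\frac{d}{D-d}}$ gives*

$$
(D-d)\,\mathbb Ef(\hat Q)\le(D-d)f^*+\sqrt{\frac{d(D-d)}{T}}. \tag{4}
$$

Inequality (4) is Lemma 3.1 of [5]. That statement leaves two conventions implicit. One is the normalization $\|x\|_2\le1$ from [5, Section 2.2.3], which we have weakened. The other is the starting point $I/D$, the minimizer of the mirror-descent potential used there.

Neither convention can simply be omitted. If $x=\lambda e_1$ and $T=1$, the excess loss $\lambda/D$ is unbounded in $\lambda$. If $D=2$, $x=e_1$ and $Q^{(1)}=\operatorname{diag}(1-\epsilon,\epsilon)$, then for fixed $T$ the excess loss tends to $1$ as $\epsilon\to0$.

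### 3.2 Proof of the Guarantee

**Lemma 3.2.** *If $P\succcurlyeq0$ and $Q\succ0$ have trace one, then $\|P-Q\|_2^2\le\Delta(P,Q)$.*

*Proof.* Put $A=P^{1/2}$ and $B=Q^{1/2}$, so that $\|A\|_F=\|B\|_F=1$. Let $(p_i,a_i)$ and $(q_j,b_j)$ be orthonormal eigensystems of $P$ and $Q$. Taking $s=\sqrt{q/p}$ in $\ln s\le s-1$ gives $p\ln(p/q)\ge2p-2\sqrt{pq}$, which also holds for $p=0$. Hence

$$
\Delta(P,Q)=\sum_{i,j}(a_i^\top b_j)^2\,p_i\ln\frac{p_i}{q_j}\ \ge\ 2-2\langle A,B\rangle=\|A-B\|_F^2. \tag{5}
$$

Choose a unit vector $v$ with $|v^\top(P-Q)v|=\|P-Q\|_2$. The matrix $R=2vv^\top-I$ is symmetric and orthogonal. Since $\operatorname{tr}(P-Q)=0$ and $\langle A,RB\rangle=\langle B,RA\rangle$,

$$
2\|P-Q\|_2=|\langle R,P-Q\rangle|=|\langle A-B,R(A+B)\rangle|\le2\|A-B\|_F. \tag{6}
$$

The last step is Cauchy–Schwarz, with $\|R(A+B)\|_F\le2$. Now combine (5) and (6). □

**Lemma 3.3.** *For $W\succ0$, the minimizer $P=\Pi(W)$ is unique and positive definite, and*

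$$
\langle Q-P,\ \log P-\log W\rangle\ge0\qquad\text{for all }Q\in\mathcal K. \tag{7}
$$

*Proof.* Let $w_i$ be the eigenvalues of $W$. Since $D/k>1$, continuity gives $c>0$ with $\sum_i\min(cw_i,1/k)=1$. Define a positive definite $P\in\mathcal K$ by replacing each eigenvalue $w_i$ of $W$ with $\min(cw_i,1/k)$. Then $N=\log(cW)-\log P$ satisfies $N\succcurlyeq0$ and $PN=N/k$. For $Q\in\mathcal K$ we have $\operatorname{tr}(Q-P)=0$ and $Q\preccurlyeq I/k$, so

$$
\langle Q-P,\log P-\log W\rangle=\langle P-Q,N\rangle=\langle I/k-Q,N\rangle\ge0.
$$

The left side equals $\Delta(Q,W)-\Delta(P,W)-\Delta(Q,P)$. By Lemma 3.2, $\Delta(Q,P)>0$ when $Q\ne P$. Thus $P$ is the unique minimizer. □

*Proof of Theorem 3.1.* Fix $Q\in\mathcal K$, and put

$$
\phi_t=\langle Q,\log Q^{(t)}\rangle,\qquad \delta_t=\|Q^{(t+1)}-Q^{(t)}\|_2.
$$

Applying (7) to the update (2), and then Lemma 3.2, gives

$$
\eta\,u_t^\top(Q^{(t+1)}-Q)x_t\le\phi_{t+1}-\phi_t-\Delta(Q^{(t+1)},Q^{(t)})\le\phi_{t+1}-\phi_t-\delta_t^2. \tag{8}
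$$

Since $u_t^\top Q^{(t)}x_t=\|Q^{(t)}x_t\|_2$ and $\|u_t\|_2\le1$, it follows that

$$
\begin{aligned}
\eta\big(\|Q^{(t)}x_t\|_2-\|Qx_t\|_2\big)
&\le\eta\,u_t^\top(Q^{(t)}-Q)x_t\\
&\le\phi_{t+1}-\phi_t+\eta\delta_t\|x_t\|_2-\delta_t^2\\
&\le\phi_{t+1}-\phi_t+\tfrac14\eta^2\|x_t\|_2^2.
\end{aligned} \tag{9}
$$

We have $\phi_1=-\ln D$, and $\phi_{T+1}\le-\ln k$ because the eigenvalues of $Q^{(T+1)}$ are at most $1/k$. Also, $Q^{(t)}$ is independent of $x_t$, so $\mathbb E\|Q^{(t)}x_t\|_2=\mathbb Ef(Q^{(t)})$. Summing (9) over $t$, taking expectations and dividing by $\eta T$ gives (3) with $f(Q)$ in place of $f^*$.

It remains to see that $\inf_{\mathcal K}f=f^*$. Let $M$ be any feasible matrix in (1), and put $S=(M^\top M)^{1/2}$, so that $\|Sy\|_2=\|My\|_2$ for all $y$. In an orthonormal eigenbasis $(v_i)$ of $S$,

$$
\operatorname{tr}S=\sum_i\|Mv_i\|_2\ge\sum_iv_i^\top Mv_i=1.
$$

Hence $S/\operatorname{tr}S$ lies in $\mathcal K$ and has loss at most $f(M)$. This proves (3).

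Finally, $\ln(D/k)\le d/k$. At the stated step size, each error term in (3) is therefore at most $\frac12\sqrt{d/(kT)}$. Multiplying by $k$ gives (4). □

### 3.3 Removing the Ambient Dimension

The proof of the guarantee is now complete. The eigenvalue cap also allows a different scalar inequality in (5), which improves the rate when $k$ is large.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.1, every $\eta>0$ gives*

$$
(D-d)\big(\mathbb Ef(\hat Q)-f^*\big)\le\frac{d}{\eta T}+\frac\eta2. \tag{10}
$$

*For $\eta=\sqrt{2d/T}$, the right side is $\sqrt{2d/T}$.*

*Proof.* The function $s\ln s$ has second derivative at least $k$ on $(0,1/k]$. Hence $p\ln(p/q)\ge p-q+\frac k2(p-q)^2$ for $p\in[0,1/k]$ and $q\in(0,1/k]$. Insert this in the sum in (5), and use $a_i^\top(P-Q)b_j=(p_i-q_j)a_i^\top b_j$. For $P,Q\in\mathcal K$ with $Q\succ0$, we obtain

$$
\Delta(P,Q)\ge\tfrac k2\|P-Q\|_F^2\ge\tfrac k2\|P-Q\|_2^2. \tag{11}
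$$

We may thus replace $\delta_t^2$ by $k\delta_t^2/2$ in (8) and (9). The term $\eta/4$ in (3) becomes $\eta/(2k)$. Multiply by $k$ and use $k\ln(D/k)\le d$. □

For $k\ge2$, inequality (11) can replace Lemma 3.2 throughout, so even the square roots are needed only to include the hyperplane case $d=D-1$. Rates of order $\sqrt{d/T}$ are known for non-robust PCA, both for gradient descent [1] and for MEG [11]. The MEG analysis in [11] relies on positive semidefinite loss matrices, whereas the gradients in (2) are generally indefinite.

## 4 Conclusion

We have proved the convergence guarantee for robust online PCA from first principles, with its original step size and constant and under a second-moment assumption. Non-commutativity is handled entirely by the two lines (5) and (6). Inequality (9) uses no randomness, so the same argument bounds the regret on any data sequence against any $Q\in\mathcal K$ by $\eta^{-1}\ln(D/k)+\frac\eta4\sum_t\|x_t\|_2^2$, for every step size.
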